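# How Many Comparisons Does One Decision Cost? Counterfactual Elicitation for Targets Outside the Training Population

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparative counterfactual elicitation asks which of two treatments is better for a training unit, in order to improve the decision for a different unit. We study how many such comparisons are needed when the target lies outside the region that can be queried. The potential outcomes have squared exponential Gaussian process priors on $\mathbb R^d$, $d\ge2$, and each answer is wrong with a fixed probability below one half. Suppose that each treatment is the better one somewhere in the queried region. We prove that $O(\log^2(1/\Delta))$ adaptive comparisons make the Type S error rate small for a treatment effect of size $\Delta$. With $c\log^2(1/\Delta)/\log\log(1/\Delta)$ comparisons, every strategy is asymptotically no better than a coin flip. The exponent 2 does not depend on the dimension. Reaching the same resolution for a whole test population takes $(\log(1/\Delta))^{d+o(1)}$ comparisons. For $d\ge3$, aiming the queries at one decision therefore changes the exponent of the query complexity.

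## 1. Introduction

A personalized decision between two treatments depends on the sign of the individual treatment effect $\tau(x)=\mathbb E[Y[1]-Y[0]\mid X=x]$. The probability of getting this sign wrong is the Type S error rate (Gelman & Tuerlinckx, 2000). When observational data contain few treated units, additional controls cannot remove this error.

Sundin et al. (2019) proposed to supplement such data by *counterfactual elicitation*. In its comparative form, an expert reports the sign of $\tau$ at a training unit. They also proposed *decision-making aware* active learning, which selects queries for the benefit of one target unit $\tilde x$. Both ideas worked well in their experiments, but no query complexity was given.

If the expert can be asked about units almost identical to $\tilde x$, the task is easy. We consider a target at a positive distance from every unit that can be queried. Comparisons then reveal only a piece of the decision boundary, located elsewhere, and no effect sizes. We ask how many of them determine the decision at $\tilde x$, and whether one decision is cheaper than a whole treatment policy.

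Our main claim is that one decision costs $(\log(1/\Delta))^{2+o(1)}$ comparisons in every dimension $d\ge2$, whereas a policy costs $(\log(1/\Delta))^{d+o(1)}$.

**Technical contributions**

1. We show that a coarse estimate of $\tau$, together with a few accurately located boundary points, determines distant parts of the boundary with exponential accuracy.
2. We apply this within a plane through the target, which gives the upper bound $O(\log^2(1/\Delta))$.
3. We prove a lower bound for all adaptive strategies that matches up to a $\log\log$ factor. The required output is a single bit, so counting outputs gives no bound. We use the convex geometry of the answers instead.
4. We determine the exponent for a test population, which may be disjoint from the queried region.

## 2. Related Work

The closest work is Sundin et al. (2019), from which we take the comparative queries, the single-target objective and the Gaussian process (GP) model. Acquisition rules for related tasks have been developed for Bernoulli level set estimation (Letham et al., 2022), causal experimental design (Gao et al., 2026) and preference-based treatment effects (Giordani et al., 2026). Rates of active learning are known for smooth decision boundaries (Castro & Nowak, 2008; Locatelli et al., 2018) and for treatment rules (Minsker et al., 2016). Those rates are polynomial and concern the region where queries are allowed. We borrow from Castro and Nowak the idea of searching along a grid of lines and interpolating.

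Extrapolation of analytic functions from their *values* is well understood (Demanet & Townsend, 2019; Trefethen, 2020), also for the squared exponential kernel (Yarotsky, 2013). For *signs*, Curtis et al. (1987) give conditions under which zero crossings determine a two-dimensional band-limited signal up to scale. Ghosh & Peres (2017), following Hough, reconstruct a Gaussian entire function from all its complex zeros. We use a uniqueness statement of this kind as an auxiliary step, but uniqueness gives no rate. We know of no earlier bounds on the number of sign queries needed outside the queried region in this model.

Our connectedness argument adapts Ehrenpreis's (1961) proof of the Hartogs extension theorem. The population lower bound is an entropy argument in the tradition of Kolmogorov & Tikhomirov (1959).

## 3. Problem Formulation

### 3.1. Setup

Let $x\in\mathbb R^d$ with $d\ge2$, let $\mu_a(x)=\mathbb E[Y[a]\mid X=x]$, and put $\tau=\mu_1-\mu_0$. A *strategy* sees observational data $D$, asks for comparisons sequentially, and then makes a decision. It may be adaptive and randomized.

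### 3.2. Assumptions

**Assumption 1. (Prior).** The functions $\mu_0,\mu_1$ are independent centered GPs with covariances
$$\sigma_a^2\exp\{-\tfrac12(x-x')^\top A_a(x-x')\}.$$
The numbers $\sigma_a>0$ and the positive definite matrices $A_a$ are known, and may differ between treatments.

**Assumption 2. (Comparisons).** The pool is a fixed dense sequence of distinct units in a nonempty, bounded, connected open set $U$. Each unit can be queried once. The answer at $x$ is $\operatorname{sign}\tau(x)$, reversed independently with known probability $q\in[0,\frac12)$.

**Assumption 3. (Imbalance).** The data $D$ are a function of $\mu_0$, of the values of $\mu_1$ at finitely many fixed treated units $x_1,\dots,x_n$, and of independent noise. The target satisfies $\tilde x\notin\overline U\cup\{x_1,\dots,x_n\}$.

*Comment.* Assumption 3 allows the control response to be known exactly everywhere. It also allows $D$ to be empty.

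Let $E$ be the event that $\tau$ takes both signs in $U$. Outside $E$, all correct answers are identical.

## 4. Methods

**Preliminaries.** After an affine change of coordinates, $\tilde x=0$ and $A_1=I$. Write
$$\tau=\tau^\circ+\tau(0)\kappa,\qquad \kappa(x)=\operatorname{Cov}(\tau(x),\tau(0))/\operatorname{Var}\tau(0),$$
so that $\tau^\circ$ is independent of $\tau(0)$. Sample paths extend to entire functions on $\mathbb C^d$ that are real on $\mathbb R^d$. We give the space of such functions the topology of locally uniform convergence. The complex zero set of $f$ is $Z(f)$. Put
$$\langle z\rangle=2+|z|,\qquad \varphi(x+iy)=\max_a y^\top A_ay .$$

### 4.1. Continuing the Decision Boundary

*Sketch of proof:* The real decision boundary may have many components, but they all lie in one connected complex hypersurface. A candidate function that nearly vanishes on a grid of boundary points is small on a patch of this hypersurface. Smallness then spreads to the other real components, at the cost of a fixed power.

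**Definition: (Regularity).** An entire function $f$, real on $\mathbb R^d$, is *regular* if for some $B$ and all $z\in\mathbb C^d$,
$$|f(z)|\le\langle z\rangle^Be^{\varphi(z)},\qquad |f(z)|+|\nabla f(z)|\ge\langle z\rangle^{-B}e^{\varphi(z)}.\tag{1}$$

**Lemma 1.** Almost surely, $\tau$ and $\tau^\circ$ are regular.

**Lemma 2.** If $f$ is regular, then $Z(f)$ is a connected complex manifold. If also $f$ has a zero in $U$, and $g$ is regular with $fg\ge0$ on $U$, then $g$ is a positive multiple of $f$.

**Corollary of Lemma 2.** Let $f$ be $\tau$ or $\tau^\circ$. Let $\mathcal C$ be a Borel set of functions with a zero in $U$, closed under positive scaling. Then the event $\{f\in\mathcal C\}$ is almost surely determined by the signs of $f$ at the rational points of $U$.

**Definition: (Boxes and traces).** A *box* is a closed set $Q=Q'\times I$ with rational vertices, where $I$ is an oriented interval in one coordinate and $Q'$ is a cube in the others. Write its points as $(u,v)$. A function $g$ *crosses* $Q$ if $\partial_vg>0$ on $Q$, $g<0$ on the bottom face, and $g>0$ on the top face.

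For $L\ge2$, take the equispaced grid of $L^{d-1}$ points in $Q'$, including its vertices. An *$L$-trace* consists of a point $x_u\in\{u\}\times I$ for each grid point $u$. A function $g$ *fits* the trace if $|g(x_u)|<16^{-dL}$ for every $u$.

**Lemma 3.** Let $f$ be regular with a zero in an open set $U'\subset\mathbb R^d$, and let $V\subset\mathbb R^d$ be bounded. There are an open neighborhood $N$ of $f$, a box $Q\subset U'$ crossed by every member of $N$, and constants $C,\theta>0$ with the following property. If $g,g'\in N$ fit the same $L$-trace of $Q$, then
$$g(x)g'(x)>0\quad\text{for all }x\in V\text{ with }|g(x)|>C2^{-\theta L}.$$

*Comment.* The neighborhood $N$ is needed. Multiplying $f$ by an affine function that is positive on $U$ preserves every comparison but can add a new boundary elsewhere. The corollary lets us find $N$ from the answers.

### 4.2. One Target Unit

The difficulty of a decision is governed by the size of the effect. Define
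$$\gamma(k,\Delta)=\inf\ \mathbb P\big(\text{decision}\ne\operatorname{sign}\tau(\tilde x)\ \big|\ E,\ |\tau(\tilde x)|\le\Delta\big),$$
where the infimum is over strategies with at most $k$ comparisons. Write $\ell=\log(1/\Delta)$.

*Sketch of proof:* For the upper bound, we work in a plane through the target and locate $O(\ell)$ boundary points to $O(\ell)$ bits each. For the lower bound, we reveal everything except an $m$-dimensional polynomial component of $\mu_1$. After $k$ answers, some direction of this component is still uncertain at scale $2^{-k/m}$. The next lemma turns that direction into one that changes $\tau(\tilde x)$.

Let $|p|_1$ be the sum of the absolute values of the coefficients of a polynomial $p$.

**Lemma 4.** Let $s_0>0$, and let $p$ be a nonzero real polynomial in one variable of degree at most $m$. There is a real polynomial $\tilde p$ of degree at most $m$ such that
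$$|\tilde p|\le|p|\ \text{ on }[s_0,\infty),\qquad \max(|p|_1,|\tilde p|_1)\le(1+2/s_0)^m\,\tilde p(0).$$

We can now state the main result.

**Theorem 1.** Under Assumptions 1–3:

(a) For every $\eta>0$ there is $C_\eta$ such that $\gamma(C_\eta\ell^2,\Delta)\le\eta$ for all sufficiently small $\Delta$.

(b) There is $c>0$ such that $\gamma(c\,\ell^2/\log\ell,\Delta)\to\frac12$ as $\Delta\to0$.

*Comment.* The upper bound tolerates wrong answers and ignores $D$. The lower bound holds even with correct answers and complete knowledge of $\mu_0$. The conditioning event has probability of order $\Delta$. Hence (b) also shows that the unconditional Type S error rate after $k\ge2$ comparisons is at least $\exp(-C\sqrt{k\log k})$.

### 4.3. A Test Population

Let $V$ be any open ball, possibly disjoint from $U$. Let $\gamma_k(V)$ be the fraction of $V$ on which the decision made after $k$ comparisons is wrong. The *Bayes decision* at $x$ is the sign of $\tau(x)$ with the larger posterior probability.

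**Theorem 2.** Under Assumptions 1–3:

(a) There is a query strategy, not depending on $V$, whose Bayes decisions satisfy
$$\liminf_{k\to\infty}\frac{\log(1/\gamma_k(V))}{k^{1/d}}>0\quad\text{almost surely on }E.$$

(b) For every strategy and decision rule, almost surely on the event that $\tau$ takes both signs in $V$,
$$\limsup_{k\to\infty}\frac{\log(1/\gamma_k(V))}{k^{1/d}(\log k)^{1-1/d}}<\infty .$$

*Comment.* The set $\{x\in V:|\tau(x)|\le\Delta\}$ has volume $O(\Delta)$. By (b), deciding correctly outside this set requires order $\ell^d/(\log\ell)^{d-1}$ comparisons. The proof of (a) shows that $O(\ell^d)$ suffice.

All proofs are in the appendix.

## 5. Discussion and Conclusions

One decision outside the queried region has query exponent 2, and a policy has exponent $d$. This gives a provable advantage to decision-making aware elicitation when there are at least three covariates.

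The factor $\log\ell$ between the two bounds in Theorem 1 remains open. Our constants are not explicit and depend on the dimension and the geometry. In Theorem 2 they also depend on the realized $\tau$. The strategies establish what is achievable, and we do not show that the greedy criterion of Sundin et al. attains these rates.

The upper bounds rely on analytic sample paths, a dense pool, and an expert whose error probability stays below one half near the boundary. They also require a correct prior: comparisons cannot detect a misspecification that occurs only outside $U$.

## A. Continuing the Decision Boundary

Constants $B,C,c$ may change from line to line. The reproducing kernel Hilbert space $H_1$ of $\mu_1$ consists of the real functions $h(w)=\sigma_1e^{-w\cdot w/2}F(w)$, with $F$ entire and
$$\|h\|^2=\pi^{-d}\int_{\mathbb C^d}|F(w)|^2e^{-|w|^2}\,dw<\infty.\tag{2}$$
The monomial $F=w^\alpha$ gives norm $\sqrt{\alpha!}$. The space $H_0$ has the same description after a linear change of variables.

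**Proof of Lemma 1.** Let $f$ be $\tau$ or $\tau^\circ$. Since $\mathbb E|\mu_a(x+iy)|^2=\sigma_a^2e^{2y^\top A_ay}$, we have $\mathbb E|f|^2\le Ce^{2\varphi}$. Hence $\int|f|^2e^{-2\varphi}\langle z\rangle^{-2d-1}dz$ is almost surely finite. The function $\varphi$ varies by $O(1)$ on the ball of radius $2/\langle z\rangle$ about $z$. The sub-mean-value inequality on this ball gives the first bound in (1).

Put $W_f=e^{-\varphi}(f,\nabla f)$. By Cauchy's estimates, $W_f$ is $\langle z\rangle^B$-Lipschitz on the unit ball about $z$. It remains to bound $|W_f|$ from below.

If $\Lambda$ is a real linear functional of finitely many values and derivatives, then
$$\operatorname{Var}\Lambda f\ge(\Lambda h)^2/\|h\|_{H_a}^2\qquad\text{for }h\in H_a\text{ with }h(0)=0.\tag{3}$$
For $\tau$ this is Cauchy–Schwarz and independence of the two processes. For $\tau^\circ$, apply the same argument to $\Lambda-(\Lambda\kappa)\delta_0$.

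Fix $z=x+iy$ with $y\ne0$, put $s(z)=\min(1,|y|)$, and choose $a$ attaining $\varphi(z)$. Take affine functions $\lambda_1,\lambda_2$ with gradients at most $1/|y|$, such that $\lambda_1(z)=\lambda_2(z)=1$ and $\lambda_1(\bar z)=\lambda_2(0)=0$. For affine $\lambda$, set
$$G(w)=\lambda(w)\lambda_1(w)^2\lambda_2(w)\exp\{-\tfrac12(w-\bar z)^\top A_a(w-\bar z)-\varphi(z)\},$$
and $h(w)=G(w)+\overline{G(\bar w)}$. Then $h$ is real on $\mathbb R^d$, $h(0)=0$, and $W_h(z)=W_G(z)$.

The exponential factor equals $e^{\varphi(z)}$ at $z$. So $W_h(z)$ can be made any unit vector of $\mathbb C^{d+1}$, using $\lambda$ with coefficients at most $(\langle z\rangle/s)^B$. In coordinates where $A_a=I$, the exponential factor contributes $e^{-|w-z|^2}$ to the integrand in (2). Therefore $\|h\|_{H_a}\le(\langle z\rangle/s)^B$.

By (3), the covariance of $W_f(z)\in\mathbb R^{2d+2}$ is at least $(s/\langle z\rangle)^BI$. Consequently $\mathbb E|W_f(z)|^{-2d-1}\le(\langle z\rangle/s)^B$, and for a larger $B$,
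$$\int_{\mathbb C^d}|W_f|^{-2d-1}(s/\langle z\rangle)^B\,dz<\infty\quad\text{almost surely}.$$
If $|W_f(z)|\le t\le s(z)/2$, then $|W_f|\le2t$ on a ball of radius $t\langle z\rangle^{-B}$. This ball contributes at least $t^{-1}(s/\langle z\rangle)^B$ to the integral. It follows that
$$|W_f(z)|\ge(s(z)/\langle z\rangle)^B.\tag{4}$$

For real $x\ne0$, repeat the argument without $\lambda_1$. Now $W_f(x)\in\mathbb R^{d+1}$, and we integrate $|W_f|^{-d-1/2}$ over $\mathbb R^d$, with $\min(1,|x|)$ in place of $s$. This gives $|W_f(x)|\ge(\min(1,|x|)/\langle x\rangle)^B$. Also $\nabla f(0)\ne0$ almost surely, so $|W_f(x)|\ge\langle x\rangle^{-B}$ on all of $\mathbb R^d$. The Lipschitz bound extends this to a region $|y|\le\langle x\rangle^{-B'}$, and (4) covers the rest. ∎

**Proof of Lemma 2.** By (1), $Z=Z(f)$ is a complex manifold.

*Step 1: local estimates.* Fix $z$ and put $\tilde f=e^{-\varphi(z)}f$. Take $M=\langle z\rangle^B$ with $B$ large. Then the Hessian of $\tilde f$ has norm at most $M$ within distance $1/\langle z\rangle$ of $z$, and $|\tilde f(z)|+|\nabla\tilde f(z)|\ge2/M$.

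Suppose $|\tilde f(z)|<1/(100M^3)$. Then $b=|\nabla\tilde f(z)|\ge1/M$. In suitable unitary coordinates $(u,w)\in\mathbb C^{d-1}\times\mathbb C$ centered at $z$,
$$|\tilde f(u,w)-bw|\le|\tilde f(z)|+\tfrac M2(|u|^2+|w|^2).$$
If $z\notin Z$, Rouché's theorem on the circle $u=0$, $|w|=2|\tilde f(z)|/b$ gives $\operatorname{dist}(z,Z)\le2M|\tilde f(z)|$. Thus, for every $z$,
$$|f(z)|\ge\langle z\rangle^{-B}e^{\varphi(z)}\min(1,\operatorname{dist}(z,Z)).\tag{5}$$
If $z\in Z$, Rouché's theorem with $r=1/(2M^2)$ shows that $Z\cap\{|u|<r,|w|<r\}$ is a graph over $\{|u|<r\}$. Hence all points of $Z$ within distance $\langle z\rangle^{-B}$ of $z$ lie in the component of $z$.

Now let $g$ be entire and vanish on $Z$, with $|g|\le\langle z\rangle^Be^\Psi$, where $\Psi=0$ or $\Psi=\varphi$. Cauchy's estimates give $|g|\le\langle z\rangle^Be^\Psi\min(1,\operatorname{dist}(z,Z))$. By (5), $g/f$ extends to an entire function, and
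$$|g/f|\le\langle z\rangle^Be^{\Psi-\varphi}.\tag{6}$$

*Step 2: connectedness.* Choose $c>0$ with $A_0,A_1\succeq cI$. Put $F=fe^{c\,z\cdot z/2}$ and
$$\Phi(z)=\varphi(z)+\tfrac c2\operatorname{Re}(z\cdot z)=\max_a y^\top(A_a-cI)y+\tfrac c2|z|^2 .$$
The function $\Phi$ is strongly convex.

Suppose that $Z$ is the disjoint union of nonempty closed sets $Z_1,Z_2$. Let $\rho_j$ be the regularized distance to $Z_j$ (Stein, 1970, Ch. VI, Theorem 2). It is comparable to the distance, smooth off $Z_j$, and has derivatives of order $i$ bounded by $C_i\rho_j^{1-i}$. Step 1 gives $\rho_1+\rho_2\ge\langle z\rangle^{-B}$.

Let $\chi$ be a smooth function of $\rho_1/(\rho_1+\rho_2)$ that equals 1 when this ratio is below $1/3$ and 0 when it is above $2/3$. On the support of $\nabla\chi$ we have $\operatorname{dist}(z,Z)\ge\langle z\rangle^{-B}$. So $\alpha=\bar\partial\chi/F$ is a smooth $\bar\partial$-closed form. By (5), it and its first derivatives are bounded by $\langle z\rangle^Be^{-\Phi}$.

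For a unit vector $\omega\in\mathbb C^d$, define
$$v_\omega(z)=-\frac1\pi\int_{\mathbb C}\frac{\sum_j\alpha_j(z+w\omega)\bar\omega_j}{w}\,dA(w).$$
Closedness of $\alpha$ and the Cauchy–Pompeiu formula give $\bar\partial v_\omega=\alpha$. The function $v_\omega$ is bounded, and tends to zero as $\operatorname{dist}(z,\mathbb C\omega)\to\infty$. Since $d\ge2$, Liouville's theorem shows that $v=v_\omega$ does not depend on $\omega$.

Given $z$, the kernel of a real subgradient of $\Phi$ at $z$ contains a complex line $\mathbb C\omega$, again because $d\ge2$. On this line $\Phi(z+w\omega)\ge\Phi(z)+c|w|^2/2$. Hence $|v(z)|\le\langle z\rangle^Be^{-\Phi(z)}$.

Therefore $P=\chi-vF$ is entire with polynomial growth, so it is a polynomial. It equals 1 on $Z_1$ and 0 on $Z_2$. By (6), $P(1-P)/F$ is entire and bounded by $\langle z\rangle^Be^{-\Phi}$, which tends to zero. Thus $P(1-P)\equiv0$, which is impossible for a nonconstant polynomial.

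*Step 3: uniqueness.* Near a zero in $U$, the function $f$ changes sign across a smooth real hypersurface. Since $fg\ge0$, the function $g$ vanishes on it. In a graph chart of $Z$, this hypersurface is an open subset of $\mathbb R^{d-1}$. The identity theorem and Step 2 give $g=0$ on $Z$. By (6), $g/f$ is a polynomial, and by symmetry so is $f/g$. So $g/f$ is a constant, and it is positive. ∎

**Proof of the corollary.** Draw two copies of $f$ that are conditionally independent given the signs. Almost surely both are regular and their product is nonnegative on $U$. By Lemma 2, either both lie in $\mathcal C$ or neither does. The conditional probability of $\mathcal C$ is therefore 0 or 1. ∎

**Proof of Lemma 3.** Each point of $Z(f)$ has a coordinate polydisc $D'\times D''$ in which $Z(f)$ is a graph over $D'$. By Rouché's theorem, we can choose it so that for all $g$ near $f$, the set $Z(g)$ is the graph of a holomorphic $w_g:D'\to D''$, with $w_g\to w_f$ uniformly as $g\to f$. Call such a polydisc a chart. Functions near $f$, and their gradients, are uniformly bounded on it.

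*Step 1: one patch.* Take a chart at a real zero in $U'$. Inside it choose a box $Q\subset U'$ crossed by $f$. Make $Q'$ so small that, after rescaling $Q'$ to $[-1,1]^{d-1}$, the set $D'$ contains the polydisc of radius $16^d$. All $g$ near $f$ cross $Q$, with $\partial_vg\ge c$.

Suppose that $g,g'$ fit the same $L$-trace, and put $G(u)=g'(u,w_g(u))$. Each $x_u$ is within $C16^{-dL}$ of $(u,w_g(u))$, so $|G|\le C16^{-dL}$ on the grid.

Truncate the Taylor series of $G$ to degree less than $L$ in each variable. By Cauchy's estimates, the error on the unit polydisc is at most $C16^{-dL}$. For $L$ equispaced nodes in $[-1,1]$, the sum of the moduli of the Lagrange polynomials on the unit disc is at most
$$\sum_{j=0}^{L-1}\frac{(L-1)^{L-1}}{j!\,(L-1-j)!}\le(2e)^{L-1}\le6^L .$$
Interpolating the truncation in each variable gives $|G|\le C(6/16)^{dL}\le C2^{-L}$ on the unit polydisc.

*Step 2: propagation.* Call $p\in Z(f)$ *good* if there are neighborhoods $O$ of $p$ and $N_p$ of $f$, and constants $C,\theta>0$, such that
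$$|g'|\le C2^{-\theta L}\quad\text{on }Z(g)\cap O$$
whenever $g,g'\in N_p$ fit a common $L$-trace of $Q$. Step 1 provides a good point.

Suppose a chart contains a good point. For $g,g'$ near $f$, the function $G(u)=g'(u,w_g(u))$ is then bounded on $D'$, and is at most $C2^{-\theta L}$ on a fixed ball $B_1\subset D'$. For any closed ball $B_2\subset D'$, the three-circles theorem along a chain of balls gives
$$\sup_{B_2}|G|\le(\sup_{B_1}|G|)^{\theta'}(\sup_{D'}|G|)^{1-\theta'},$$
where $\theta'>0$ depends only on the sets. So every point of $Z(f)$ in that chart is good. Since $Z(f)$ is connected, all its points are good.

*Step 3: signs.* By compactness, it suffices to prove the conclusion near each $p\in\overline V$. This is immediate if $f(p)\ne0$.

If $f(p)=0$, choose a real unit direction $\omega$ such that $\partial_\omega g,\partial_\omega g'\in[c,C]$ near $p$ for all $g,g'$ near $f$. Every real $x$ close to $p$ can be written as $x'+t\omega$, with $g(x')=0$ and $x'\in O$. By Step 2, $|g'(x')|\le C2^{-\theta L}$. Thus $g(x)$ and $g'(x)$ both have the sign of $t$ unless $|t|\le C2^{-\theta L}$. In that case $|g(x)|\le C2^{-\theta L}$. ∎

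## B. Upper Bounds

**Using the pool.** Let $\mathbb P_\Delta$ be the law conditioned on $|\tau(0)|\le\Delta$. Under both $\mathbb P$ and $\mathbb P_\Delta$, the values $\tau(x)$, $x\in U$, have uniformly bounded densities, and $\sup_U|\nabla\tau|$ has bounded mean.

Enumerate the rational points of $U$ and fix an integer $s$. Serve each request for the $i$th point with an unused pool unit from a ball about that point, contained in $U$ and of radius at most $4^{-i-s}$. The sign of $\tau$ is constant on this ball unless $|\tau|\le2^{-i-s}$ at its center or $\sup_U|\nabla\tau|\ge2^{i+s}$. So, outside an event for $\tau$ of probability $C2^{-s}$, we can query all rational points repeatedly with independent errors.

**Scanning a box.** Feige et al. (1994) show that a threshold among $M$ ordered points can be found with failure probability at most $\delta$, using $O(\log(M/\delta))$ comparisons that err independently with a fixed probability $q<\frac12$.

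The procedure $\mathrm{Scan}(Q,L)$ applies this to $32^{dL}$ equispaced points on each of the $L^{d-1}$ grid segments, with $\delta=2^{-L}$. It uses $O(L^d)$ comparisons and returns an $L$-trace. If $\tau$ crosses $Q$, then with probability at least $1-L^{d-1}2^{-L}$,
$$\max_u|\tau(x_u)|\le C\,32^{-dL}\sup_Q|\nabla\tau| .$$
In that case any fixed multiple of $\tau$ fits the trace once $L$ is large.

**The event $E$.** Let $E^\circ$ be the event that $\tau^\circ$ takes both signs in $U$. It has positive probability. The process $\tau^\circ$ has an independent Gaussian component along $|x|^2e^{-|x|^2/2}$, which is positive on $\overline U$. So the minimum and maximum of $\tau^\circ$ on $\overline U$ are almost surely nonzero. The law of $\tau^\circ$ is unchanged under $\mathbb P_\Delta$, and therefore
$$\mathbb P_\Delta(E\,\triangle\,E^\circ)\to0\qquad(\Delta\to0).\tag{7}$$

**Proof of Theorem 1(a).** Consider the countably many planes $\Pi$ spanned by two rational vectors, with those vectors as a basis. The restriction of the model to $\Pi$ satisfies Assumption 1 in dimension two. By Lemma 1, every $\tau^\circ|_\Pi$ is almost surely regular.

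On $E^\circ$, the function $\tau^\circ$ has a zero in $U$ with nonzero gradient. Near it are two linearly independent rational points with opposite signs. So $\tau^\circ|_\Pi$ has a zero in $U\cap\Pi$ for some $\Pi$.

In each plane, apply Lemma 3 with $V=\{0\}$ to every regular function with a zero in $U\cap\Pi$. The function space is separable and metrizable, so countably many of the resulting neighborhoods cover these functions. We obtain a deterministic list $(\Pi_j,N_j,Q_j,C_j,\theta_j)$.

Let $J$ be the least $j$ such that a positive multiple of $\tau^\circ|_{\Pi_j}$ lies in $N_j$. Then $J<\infty$ almost surely on $E^\circ$. By the corollary of Lemma 2, each event $\{J=j\}$ is determined by the signs of $\tau^\circ$ at the rational points of $U$. Given $\eta'>0$, there is therefore an index $\hat J$, depending on finitely many of these signs, with $\mathbb P(\hat J\ne J,\ E^\circ)<\eta'$.

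The strategy has three steps.

1. Estimate these finitely many signs by majority votes, and compute $\hat J$.
2. Run $\mathrm{Scan}(Q_{\hat J},L)$ in the plane $\Pi_{\hat J}$. Choose $L=O(\ell)$ so that $2^{-\theta_jL}\le\Delta^3$ for all $j$ in the finite range of $\hat J$.
3. Choose any $g'\in N_{\hat J}$ that fits the trace, and output $\operatorname{sign}g'(0)$. If there is none, decide arbitrarily.

Since $|\tau-\tau^\circ|\le\Delta$ on $\mathbb R^d$, step 1 recovers the signs of $\tau^\circ$ with probability at least $1-\eta'-o(1)$, using a number of comparisons independent of $\Delta$. Step 2 uses $O(L^2)=O(\ell^2)$ comparisons. Choose $s$ so that the pool construction fails with probability at most $\eta'$.

Fix $\tau^\circ$ with $\hat J=J$, and fix $b>0$ with $b\tau^\circ|_{\Pi_J}\in N_J$. For small $\Delta$, the function $g=b\tau|_{\Pi_J}$ also lies in $N_J$. It fits the trace if the scan succeeds. By Lemma 3, the decision is then correct whenever $b|\tau(0)|>C_J\Delta^3$. This event has $\mathbb P_\Delta$-probability tending to one.

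Dominated convergence gives $\limsup\mathbb P_\Delta(\text{error},E^\circ)\le3\eta'$. Use (7) and take $\eta'<\eta\,\mathbb P(E^\circ)/3$. ∎

**Proof of Theorem 2(a).** Enumerate the boxes $Q_1,Q_2,\dots$ in $U$. In stage $s=1,2,\dots$, use the pool with parameter $s$, and run $\mathrm{Scan}(Q_j,2^{s-j+1})$ for $j\le s$. Also estimate the signs at the first $s$ rational points, each by $O(s)$ votes with failure probability at most $2^{-s}$.

Stage $s$ costs $O(2^{sd})$ comparisons. For a fixed box and large $k$, its latest completed scan after $k$ comparisons therefore has $L_k\ge ck^{1/d}$. By Borel–Cantelli, the estimate of each sign is eventually correct, and the scans of each box crossed by $\tau$ eventually succeed.

Cover the regular functions that have a zero in $U$ by countably many neighborhoods $N$ from Lemma 3, now in dimension $d$ with the ball $V$. Fix one of them, with box $Q$. Let $A$ be the event that a positive multiple of $\tau$ lies in $N$. Let $A_k$ be the event that a positive multiple of $\tau$ lies in $N$ and fits the latest trace of $Q$. Then $1_{A_k}\to1_A$ almost surely.

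Let $\mathcal F_k$ be generated by $D$ and the first $k$ comparisons. By the corollary of Lemma 2, $A\in\mathcal F_\infty$ up to a null set. For uniformly bounded $X_k\to X$ almost surely, one has $\mathbb E[X_k\mid\mathcal F_k]\to\mathbb E[X\mid\mathcal F_\infty]$ almost surely (Blackwell & Dubins, 1962). Hence
$$\mathbb P(A_k\mid\mathcal F_k)\to1_A .$$

So, almost surely on $\{\tau\in N\}$ and for large $k$, more than half of the posterior mass lies on functions with a positive multiple in $N$ that fits the same trace as $\tau$. By Lemma 3, the Bayes decision is correct at every $x\in V$ with $|\tau(x)|>C2^{-\theta L_k}$. Since $\nabla\tau\ne0$ on the zero set, the rest of $V$ has volume $O(2^{-\theta L_k})$. The countably many events $\{\tau\in N\}$ cover $E$ up to a null set. ∎

## C. Lower Bounds

Put $\psi(x)=e^{-|x|^2/2}\prod_{i=1}^n|x-x_i|^2$, and let $\|\cdot\|$ be the norm of $H_1$. By (2), for $m\ge2$ and every real polynomial $p$ of degree at most $dm$,
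$$\|\psi p\|\le m^{Cm}|p|_1 .\tag{8}$$

Let $\mathcal V$ be a finite-dimensional space of functions $\psi p$. We can write $\mu_1=X+\mu'$, where $X$ is a standard Gaussian vector in $\mathcal V$ and $\mu'$ is independent of $X$. Let $S$ consist of $\mu'$, $\mu_0$, the noise in $D$, the answer reversals and the strategy's random seed.

The function $X$ vanishes at the treated units, so $S$ determines $D$. Given $S$, the strategy is thus a deterministic decision tree in the true signs, with at most $2^k$ leaves. We set $\operatorname{sign}0=+1$. We will also use that a subset of $\mathbb R^m$ of diameter $r$ has standard Gaussian measure at most $r^m$.

**Proof of Lemma 4.** Factor $p(s)=b\prod_i(s-r_i)$ and put $\rho=s_0/2$. Replace each factor with $|r_i|<\rho$ by the constant $\rho$, and choose the overall sign so that the result $\tilde p$ is positive at zero. The replaced roots are closed under conjugation, so $\tilde p$ is real. Each replaced factor has modulus at least $\rho$ on $[s_0,\infty)$, so $|\tilde p|\le|p|$ there. Finally,
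$$\tilde p(0)=|b|\prod_i\max(\rho,|r_i|).$$
Both coefficient bounds follow from submultiplicativity of $|\cdot|_1$ and the inequality $1+|r|\le(1+1/\rho)\max(\rho,|r|)$. ∎

**Proof of Theorem 1(b).** Take
$$\mathcal V=\{\psi(x)p(|x|^2):\deg p\le m\},\qquad\mathcal V_0=\{h\in\mathcal V:h(0)=0\}.$$
By Assumption 3, $\psi(0)>0$ and $s_0=\inf_U|x|^2>0$. In particular $\dim\mathcal V_0=m$. Lemma 4 and (8) give a constant $C_0$ such that, for every nonzero $h_0\in\mathcal V$, there is $h\in\mathcal V$ with
$$|h|\le|h_0|\ \text{ on }U,\qquad\max(\|h_0\|,\|h\|)\le m^{C_0m}h(0).\tag{9}$$

*Step 1: separating the target effect.* Let $e_0\in\mathcal V$ be orthogonal to $\mathcal V_0$, with $e_0(0)=1$. Then $X=X(0)e_0+\zeta$, where $\zeta$ is independent of $X(0)$ and has the standard Gaussian law $\nu$ on $\mathcal V_0$. Moreover,
$$\operatorname{Var}X(0)=\|e_0\|^{-2}\ge\psi(0)^2/\|\psi\|^2 .$$
With $t=\tau(0)$, we have $\tau=te_0+\zeta+R$, where the function $R$ is determined by $S$.

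The density of $t$ given $(S,\zeta)$ does not depend on $\zeta$, and its Lipschitz constant is bounded uniformly in $m$ and $S$. Also $\mathbb P(|t|\le\Delta)\ge c\Delta$. Replacing this density on $[-\Delta,\Delta]$ by its value at zero and renormalizing therefore changes $\mathbb P_\Delta$ by $O(\Delta)$ in total variation. After this change, $S,\zeta,t$ are independent, $\zeta\sim\nu$, and $t$ is uniform on $[-\Delta,\Delta]$.

*Step 2: most leaves contain a long segment.* Fix $S$. The set $K\subset\mathcal V$ of values $te_0+\zeta$ leading to a given leaf is an intersection of half-spaces, so it is convex. Define
$$K_t=\{\zeta:te_0+\zeta\in K\},\qquad K'=K_0\cap\{\|\zeta\|\le m\}.$$
Call the leaf *heavy* if $\nu(K')\ge2^{-k}/m$. Since $\nu(\|\zeta\|>m)\le1/m$,
$$\sum_{\text{heavy leaves}}\nu(K')\ge1-2/m.\tag{10}$$
For a heavy leaf, $K'$ has diameter greater than $2^{-k/m}/2$. So it contains two points $b\pm h_0$ with $\|h_0\|\ge2^{-k/m}/4$.

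*Step 3: moving the target effect.* Apply (9) to $h_0$, and scale $h$ down so that
$$h(0)=w:=\tfrac14m^{-C_0m}2^{-k/m}.$$
Then $\|h\|\le1$. At every point of $U$, the values of $b\pm h$ lie between those of $b-h_0$ and $b+h_0$. Hence $b\pm h\in K$.

Let $|t|\le w/m^3$ and $\lambda=|t|/w$. Let $b'$ be the projection of $b+(\operatorname{sign}t)h$ onto $\mathcal V_0$, so that $\|b'\|\le m+1$. By convexity,
$$K_t\supset(1-\lambda)K'+\lambda b' .$$
The map $\zeta\mapsto(1-\lambda)\zeta+\lambda b'$ has Jacobian $(1-\lambda)^m$. It increases the squared norm by at most $\lambda(m+1)^2\le4/m$. Therefore
$$\nu(K_t)\ge(1-\lambda)^me^{-2/m}\nu(K')\ge(1-3/m)\,\nu(K').$$
By (10), the laws of the answer sequence for all $|t|\le w/m^3$ dominate one common measure of mass at least $1-5/m$.

*Step 4: choosing $m$.* Take $m=\lfloor c_1\ell/\log\ell\rfloor$ and $k\le2c\,\ell^2/\log\ell$. Then
$$\log(m^3/w)\le\big(C_0c_1+2c/c_1+o(1)\big)\ell .$$
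Choose $c_1$, and then $c$, so that $C_0c_1+2c/c_1<1$. For small $\Delta$ we get $\Delta\le w/m^3$. Thus, under $\mathbb P_\Delta$, the joint law of $S$, the answers and $\operatorname{sign}t$ is within $O(1/m+\Delta)$ in total variation of a law in which $\operatorname{sign}t$ is an independent fair sign. This bound is uniform over strategies.

*Step 5: conditioning on $E$.* Given a strategy with $c\,\ell^2/\log\ell$ comparisons, append exact sign queries at the first $k_0$ rational points of $U$, for fixed $k_0$. Steps 1–4 apply to the extended tree. Let $E'$ be the event that the appended answers contain both signs. It is determined by the answers, and almost surely contained in $E$. Hence
$$\mathbb P_\Delta(\text{error},E)\ge\tfrac12\mathbb P_\Delta(E')-o(1).$$
As $\Delta\to0$ and then $k_0\to\infty$, we have $\mathbb P_\Delta(E')\to\mathbb P(E^\circ)$. By (7), the lower limit of the conditional error is at least $\frac12$. A coin flip attains $\frac12$. ∎

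**Proof of Theorem 2(b).** Fix a box $Q=Q'\times I\subset V$ containing no treated unit, and an integer $M$. Let $\mathcal B$ be the set of functions that cross $Q$ with $\partial_vg\le M$ on $Q$. By Lemma 1, countably many events $\{\tau\in\mathcal B\}$ cover the event that $\tau$ takes both signs in $V$, up to a null set.

Let $\mathcal V$ consist of the functions $\psi(u,v)p(u)$, where $p$ has degree less than $m$ in each of the $d-1$ variables $u$. Its dimension is $m^{d-1}$. Given $S$, the strategy can output at most $2^k$ different policies on $V$.

Suppose that two values $X,X'$ give $\tau,\tau'\in\mathcal B$, and that one policy has error at most $\varepsilon$ for both. The zero sets in $Q$ are graphs of functions $w,w'$ on $Q'$. The signs differ between these graphs, so $\int_{Q'}|w-w'|\le C\varepsilon$.

Write $\tau'-\tau=\psi p$. At the point $(u,w(u))$ we have $|\psi p|\le M|w(u)-w'(u)|$. Since $\psi\ge c$ on $Q$, it follows that $\int_{Q'}|p|\le C\varepsilon$. Expansion in products of Legendre polynomials gives $|p|_1\le C^m\varepsilon$. By (8), $\|X-X'\|\le m^{C_1m}\varepsilon$. Summing over the policies,
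$$\mathbb P\big(\tau\in\mathcal B,\ \gamma_k(V)\le\varepsilon\big)\le2^k\big(m^{C_1m}\varepsilon\big)^{m^{d-1}} .$$

Let $m\ge2$ be the least integer with $m^d\log m\ge k$, and put $\varepsilon=m^{-(C_1+1)m}$. The right-hand side is at most $(2/e)^k$, and
$$\log(1/\varepsilon)=O\big(k^{1/d}(\log k)^{1-1/d}\big).$$
The Borel–Cantelli lemma completes the proof. ∎
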